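# Gaussian Noise in General Environments: When Causal Representations Remain Identifiable, and at What Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear causal representation learning from general environments, which share a mixing matrix and a causal graph on $d$ latent variables but have unrelated weights. Jin and Syrgkanis (2023) showed that $d$ environments identify the model up to the surrounded-node ambiguity (SNA) if at most one noise component is Gaussian. We determine how far this assumption can be weakened. With $g$ Gaussian components and generic weights, identification up to SNA is possible if and only if no covered edge joins two Gaussian nodes, and then $d+2g$ environments suffice. In general, reversing such edges is the only further ambiguity. If paths of such edges have at most $\omega$ nodes, the worst-case number of environments is $\Theta(d+\omega g)$. In particular, $O(d)$ environments suffice for most dense random graphs even when all the noise is Gaussian. Finally, we find the exact threshold over all graphs: $d+\lfloor g^2/4\rfloor$ environments are sufficient, and one fewer is not.

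## 1 Introduction

Causal representation learning seeks to recover latent variables, and the causal graph among them, from indirect measurements (Schölkopf et al., 2021). One distribution does not determine these objects, so most guarantees use data from several environments.

One line of work relates the environments through interventions (Squires et al., 2023; Buchholz et al., 2023; Lee et al., 2026). Another allows *general environments*, in which every mechanism may change at once. For linear models, Jin and Syrgkanis (2023) proved that $d$ general environments determine the graph, and determine each latent variable up to mixing with the nodes that surround it.

Their argument starts with independent component analysis in each environment, so it allows at most one Gaussian noise component. Chen et al. (2025) removed the other distributional assumptions but kept this one. The obstacle is that two Gaussian components can be rotated into each other, by a different angle in every environment. The individual structural equations are then no longer observable. We ask how much of the guarantee survives, and obtain the following results.

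- We give the exact condition under which identification up to SNA remains possible. Whenever it is possible, $d+2g\le 3d$ environments achieve it (Corollary 1). The condition allows graphs with $\Theta(d^2)$ edges and no non-Gaussian noise at all.
- For an arbitrary graph, we show that $d+2\omega g$ environments identify the model up to an unavoidable ambiguity, where $\omega$ is a graph parameter that we call the reversal depth (Theorem 1). This rate is optimal (Theorem 2). It is linear in $d$ for dense random graphs (Corollary 2).
- For all $d$ and $g$, we show that the worst-case number of environments is exactly $d+\lfloor g^2/4\rfloor$ (Theorems 3 and 4). For $g=1$ this is the count of Jin and Syrgkanis.

The lower bounds apply to every non-degeneracy assumption that holds for almost all weights. Appendix A discusses earlier work and the ideas that we borrow.

## 2 Preliminaries

Let $\mathcal G$ be a directed acyclic graph (DAG) on $[d]$, with $d\ge2$. We write $\mathrm{pa}(u)$ and $\mathrm{ch}(u)$ for parents and children, and an overline adds $u$ itself. The nodes that *surround* $u$ (Varıcı et al., 2023) form the set
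$$\mathrm{sur}(u)=\{v:\overline{\mathrm{ch}}(u)\subseteq\mathrm{ch}(v)\}.$$

A matrix $B$ is *supported on* $\mathcal G$ if $B_{ij}=0$ whenever $j\notin\overline{\mathrm{pa}}(i)$. Let $\mathcal B(\mathcal G)$ be the set of such matrices with positive diagonal. In environment $k\in[K]$, the observation $x$ and the latent vector $z$ satisfy
$$z=Hx,\qquad B_kz=\epsilon,\qquad B_k\in\mathcal B(\mathcal G).\tag{1}$$
This is the model of Jin and Syrgkanis, where $B_k=\Omega_k^{-1/2}(I-A_k)$. We call $B_1,\dots,B_K$ the *weights*. The observations span a $d$-dimensional space, so we take $H\in\mathrm{GL}_d$ without loss of generality.

**Assumption 1.** The law of $\epsilon$ is the same in all environments. Its components are independent, centered and of unit variance. No two non-Gaussian components have the same law, even up to sign.

The nodes with Gaussian noise form the set $\Gamma$. Throughout, $g\in[d]$ is an upper bound on $|\Gamma|$. A *candidate* is a model $(\hat H,\hat{\mathcal G})$, with weights $\hat B_k$ and noise $\hat\epsilon$ satisfying Assumption 1, that gives the true law of $x$ in every environment.

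Let $\mathcal O$ be the group of orthogonal matrices $O$ with $Oe_l=\pm e_l$ for all $l\notin\Gamma$.

**Lemma 1.** The nodes of any candidate can be labelled so that its Gaussian nodes are $\Gamma$ and $\hat B_k\hat H\in\mathcal OB_kH$ for all $k$.

We always label candidates in this way. Our non-degeneracy condition is the following.

**Definition 1.** The weights are *generic* if the free entries of $B_1,\dots,B_K$ are algebraically independent over $\mathbb Q$.

Weights drawn from a joint density are generic almost surely. For $K\ge d$, generic weights satisfy the node-level non-degeneracy assumption of Jin and Syrgkanis. Their theorem imposes non-degeneracy on both the ground truth and the candidate, and we do likewise unless stated otherwise. Our question is:

> *Which noise components may be Gaussian, and how many additional environments do they cost?*

## 3 Reversible edges and a notion of identifiability

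An edge $u\to c$ is *covered* if $\mathrm{pa}(c)=\overline{\mathrm{pa}}(u)$. Reversing a covered edge gives a DAG with the same skeleton and v-structures, in which the reversed edge is again covered.

**Definition 2.** An edge is *reversible* if it is covered and both its ends are in $\Gamma$. Let $[\mathcal G]$ be the set of graphs obtained from $\mathcal G$ by successively reversing reversible edges. The *reversal depth* $\omega\ge1$ is the largest number of nodes on a directed path of reversible edges in a graph of $[\mathcal G]$.

Thus $\omega=1$ exactly when $\mathcal G$ has no reversible edge. The chain $1\to2\to3$ has $\omega=1$ for $\Gamma=\{2,3\}$ and $\omega=2$ for $\Gamma=\{1,2\}$. For a dense example, arrange the nodes in layers of two and join every node to all nodes in later layers. This graph has $\omega=1$ even for $\Gamma=[d]$.

An *SNA move* replaces $H$ by $SH$, where $S$ is invertible and $S_{uv}=0$ for $v\notin\overline{\mathrm{sur}}(u)$. The relation $\sim_{\mathrm{sur}}$ of Jin and Syrgkanis allows an SNA move and a relabelling of the nodes.

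**Definition 3.** We write $(H,\mathcal G)\sim_{\mathrm{rev}}(\hat H,\hat{\mathcal G})$ if one model is obtained from the other by a sequence of SNA moves, permutations of the Gaussian labels, and reversals of reversible edges. A reversal leaves $H$ unchanged.

No number of environments removes this ambiguity.

**Proposition 1.** Let $(H,\mathcal G)\sim_{\mathrm{rev}}(\hat H,\hat{\mathcal G})$. For every $K$ and almost all true weights, $(\hat H,\hat{\mathcal G})$ is a candidate with generic weights. If $\mathcal G'$ is obtained from $\mathcal G$ by one reversal, then $(H,\mathcal G)\not\sim_{\mathrm{sur}}(H,\mathcal G')$.

We state our lower bounds in a form that does not depend on Definition 1.

**Definition 4.** We say that $K$ environments *fail to identify* $(\mathcal G,\Gamma)$ if the following holds. However one chooses a null subset of $\mathcal B(\mathcal G')^K$ for each DAG $\mathcal G'$, there are a ground truth on $\mathcal G$ and a candidate whose weights avoid these sets and which are not related by $\sim_{\mathrm{rev}}$.

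## 4 Identifiability with Gaussian noise

### 4.1 Identifiability guarantee

**Theorem 1.** Suppose that the ground truth has at most $g$ Gaussian nodes, reversal depth $\omega$ and generic weights, and that
$$K\ge d+2\omega g.$$
Then every candidate with generic weights satisfies $(H,\mathcal G)\sim_{\mathrm{rev}}(\hat H,\hat{\mathcal G})$.

The graph of the candidate is unrestricted. Combining Theorem 1 with Proposition 1 gives the weakest condition on $\Gamma$ under which the conclusion of Jin and Syrgkanis holds.

**Corollary 1.** If no covered edge joins two Gaussian nodes, then $d+2g$ environments with generic weights identify the model up to $\sim_{\mathrm{sur}}$. Otherwise no number of environments does.

The reversal depth is typically bounded in the random graph model used in their experiments.

**Corollary 2.** For all $p,\delta\in(0,1)$ there is a constant $C$ with the following property. Include each edge $i\to j$ with $i<j$ independently with probability $p$. Then, with probability at least $1-\delta$, the conclusion of Theorem 1 holds for every $\Gamma\subseteq[d]$ and every $K\ge Cd$.

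The difficulty in Theorem 1 is that a conditional independence among latent variables gives one equation per environment, while it may depend on $\Theta(d^2)$ entries of $H$. We order these equations so that each contains only $d+O(\omega g)$ unknowns not fixed by earlier ones. This gives local uniqueness, which we then extend to all candidates and all graphs. The proof is in Appendix D.1.

### 4.2 A matching lower bound

**Theorem 2 (Counterpart to Theorem 1).** Let $\omega\ge1$, $r\ge2$ and $g=r(\omega+1)\le d$. There is a graph with $g$ Gaussian nodes and reversal depth $\omega$ that $K$ environments fail to identify whenever
$$K<\tfrac12(\omega+1)(g-\omega-1).$$
Moreover, for all $1\le\omega\le g\le d$, the number of environments needed to identify every model with at most $g$ Gaussian nodes and reversal depth at most $\omega$ is $\Theta(d+\omega g)$, with absolute constants.

## 5 Identification limit over all causal graphs

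When the graph is unrestricted, the threshold can be determined exactly.

**Theorem 3.** Suppose that the ground truth has at most $g$ Gaussian nodes and generic weights, and that
$$K\ge d+\lfloor g^2/4\rfloor.$$
Then every candidate, generic or not, has at least as many edges as $\mathcal G$. If it has equally many edges, or if its weights are generic, then $(H,\mathcal G)\sim_{\mathrm{rev}}(\hat H,\hat{\mathcal G})$.

**Theorem 4 (Counterpart to Theorem 3).** Let $\mathcal G^+$ be the complete DAG on $1<\dots<d$, and let $\Gamma$ consist of its last $g$ nodes. Let $\mathcal G^-$ be $\mathcal G^+$ without the edge $1\to b$, where $b=d-g+\lfloor g/2\rfloor+1$.

(a) If $K\le d+\lfloor g^2/4\rfloor-1$, then $K$ environments fail to identify either graph. Moreover, all weights in a nonempty open subset of $\mathcal B(\mathcal G^+)^K$ admit a candidate on $\mathcal G^-$.

(b) If $K\le d+\lfloor g^2/4\rfloor-2$, then knowing the graph does not help. Every ground truth on $\mathcal G^-$ with generic weights has a continuum of candidates on $\mathcal G^-$ that are not related to it by $\sim_{\mathrm{rev}}$.

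So a second Gaussian component costs exactly one more environment, and the worst-case count stays linear in $d$ exactly when $g=O(\sqrt d)$. The proofs are in Appendix E.

## 6 Conclusions

For identification up to SNA, non-Gaussian noise is needed only at one end of each covered edge. Without it those edges become reversible, and long paths of reversible edges are the only cause of a superlinear number of environments.

Our results concern population distributions and generic weights. We do not give an efficient algorithm or an explicit non-degeneracy condition, and we do not claim that the constant $2$ in Theorem 1 is optimal. The lower bounds also leave open what can be achieved with specially designed weights from a null set.

## References

- Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.
- Breiding, P., Gesmundo, F., Michałek, M. and Vannieuwenhoven, N. (2023). Algebraic compressed sensing. *Appl. Comput. Harmon. Anal.* 65.
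- Buchholz, S., Rajendran, G., Rosenfeld, E., Aragam, B., Schölkopf, B. and Ravikumar, P. (2023). Learning linear causal representations from interventions under general nonlinear mixing. arXiv:2306.02235.
- Chen, H., Liu, L. and Wang, Y. G. (2025). Linear causal representation learning by topological ordering, pruning, and disentanglement. arXiv:2509.22553.
- Chickering, D. M. (2002). Optimal structure identification with greedy search. *JMLR* 3, 507–554.
- Draisma, J., Kuhnt, S. and Zwiernik, P. (2013). Groups acting on Gaussian graphical models. *Ann. Statist.* 41.
- Draisma, J. and Zwiernik, P. (2015). Automorphism groups of Gaussian chain graph models. arXiv:1501.03013.
- Hoyer, P. O., Hyvärinen, A., Scheines, R., Spirtes, P., Ramsey, J., Lacerda, G. and Shimizu, S. (2008). Causal discovery of linear acyclic models with arbitrary distributions. *UAI*.
- Jin, J. and Syrgkanis, V. (2023). Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267.
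- Katz, D., Shanmugam, K., Squires, C. and Uhler, C. (2019). Size of interventional Markov equivalence classes in random DAG models. *AISTATS*.
- Lee, I., Jin, T. and Aragam, B. (2026). Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Ng, I., Xie, S., Dong, X., Spirtes, P. and Zhang, K. (2025). Causal representation learning from general environments under nonparametric mixing. *AISTATS*; arXiv:2604.23800.
- Schölkopf, B., Locatello, F., Bauer, S., Ke, N. R., Kalchbrenner, N., Goyal, A. and Bengio, Y. (2021). Toward causal representation learning. *Proc. IEEE* 109.
- Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Squires, C., Seigal, A., Bhate, S. and Uhler, C. (2023). Linear causal disentanglement via interventions. *ICML*.
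- Varıcı, B., Acartürk, E., Shanmugam, K., Kumar, A. and Tajer, A. (2023). Score-based causal representation learning with interventions. arXiv:2301.08230.
- Zhang, K., Xie, S., Ng, I. and Zheng, Y. (2024). Causal representation learning from multiple distributions: a general setting. *ICML*.

## A Related works

**General environments.** The closest results are those of Jin and Syrgkanis (2023) and Chen et al. (2025), which both allow at most one Gaussian component. For $g=1$, the graphs in Theorem 4 are the ones Jin and Syrgkanis use in their lower bound for single-node interventions. Zhang et al. (2024) allow nonlinear mixing and recover the moral graph. Ng et al. (2025) recover the DAG with Gaussian noise, but their condition on third derivatives excludes linear mechanisms.

**Equivalence of causal models.** For observed variables, Hoyer et al. (2008) characterized the equivalence of linear models with partly Gaussian noise. Lemma 9 uses their device of adding two auxiliary parents. For $\Gamma=[d]$, Draisma and Zwiernik (2015) computed the group of linear maps that preserve the model. Lemmas 7 and 8 adapt their use of diagonal matrices, which goes back to Draisma et al. (2013). These papers do not consider how many environments determine an unknown mixing. Katz et al. (2019) showed that dense random DAGs have small Markov equivalence classes, which is the phenomenon behind Corollary 2.

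**Generic measurements.** The parameter count in Lemma 3 is a standard technique, as is the use of one more generic measurement to pass from local to global uniqueness. See Sontag (2002) and Breiding et al. (2023).

## B Auxiliary lemmas

*Proof of Lemma 1.* The matrix $O_k=\hat B_k\hat H(B_kH)^{-1}$ satisfies $O_k\epsilon\overset d=\hat\epsilon$, so it is orthogonal. By the Darmois–Skitovich theorem, a non-Gaussian $\epsilon_l$ cannot occur in two independent linear forms in $\epsilon$. Hence each column $l\notin\Gamma$ has a single nonzero entry. This entry is $\pm1$, and it is alone in its row $\pi_k(l)$. The other rows are supported on $\Gamma$ and give Gaussian variables. Since $\hat\epsilon_{\pi_k(l)}\overset d=\pm\epsilon_l$, Assumption 1 shows that $\pi_k$ does not depend on $k$. Relabel so that it is the identity. ∎

For $M\in\mathrm{GL}_d$, put $\Sigma(M)=M^{-1}M^{-\top}$. Let $\rho(a,b\mid U)$ be the partial covariance of $z_a$ and $z_b$ given $z_U$ under $\Sigma(M)$, viewed as a function of $M$. Define
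$$\mathcal M(\mathcal G)=\mathcal O\,\mathcal B(\mathcal G).$$
This set contains every invertible matrix supported on $\mathcal G$.

Fix a topological order. Every $M\in\mathrm{GL}_d$ factors uniquely and smoothly as $OB$, with $O$ orthogonal and $B$ lower triangular with positive diagonal. We call $B$ the *triangular factor*. It follows that $\mathcal M(\mathcal G)$ is closed in $\mathrm{GL}_d$, and that its orthogonal elements are exactly $\mathcal O$.

**Lemma 2.** Number the nodes in a topological order. Then $M\in\mathcal M(\mathcal G)$ if and only if

1. $M_{lj}=0$ for $l\notin\Gamma$ and $j\notin\overline{\mathrm{pa}}(l)$;
2. $(M^{-1})_{jl}=0$ for $l\notin\Gamma$ and $j<l$;
3. $\rho(i,j\mid[i-1]\setminus j)=0$ for $i\in\Gamma$ and $j\in[i-1]\setminus\mathrm{pa}(i)$.

*Proof.* Write $M=OB$. The partial covariance in condition 3 vanishes exactly when $B_{ij}=0$, so necessity is clear. Conversely, let $l\notin\Gamma$. By condition 1, row $l$ of $O=MB^{-1}$ is supported on $[l]$. By condition 2, column $l$ of $O^\top=BM^{-1}$ is supported on $\{l,\dots,d\}$. So this row is $\pm e_l^\top$, and $O\in\mathcal O$. Conditions 1 and 3 now give $B\in\mathcal B(\mathcal G)$. ∎

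Let $T\in\mathrm{GL}_d$ have rows $T_1,\dots,T_d$. By the determinant formula for partial covariances, $\rho(i,j\mid[i-1]\setminus j)$ vanishes at $BT^{-1}$ if and only if the bilinear form $\Sigma(B)$ is degenerate on $V\times W$, where
$$V=\mathrm{span}\langle T_m:m<i\rangle,\qquad W=\mathrm{span}\langle T_m:m\le i,\ m\ne j\rangle.\tag{2}$$
So this equation depends on $T$ only through $(V,W)$.

**Lemma 3.** Let the weights be generic, and let $f(\theta,B)$ be a polynomial with rational coefficients. Let $\theta$ lie in a semialgebraic set defined over $\mathbb Q$ of dimension less than $K$. If $f(\theta,B_k)=0$ for all $k$, then $f(\theta,\cdot)$ vanishes on $\mathcal B(\mathcal G)$.

*Proof.* Put $N=\dim\mathcal B(\mathcal G)$. The field $\mathbb Q(\theta)$ has transcendence degree less than $K$. If $f(\theta,\cdot)\not\equiv0$, adjoining each $B_k$ adds at most $N-1$. The total is less than $KN$, which contradicts genericity. ∎

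When we apply this lemma, we encode subspaces by their reduced row echelon forms and clear powers of $\det B$.

A *constraint* is a function $\varphi$ on $\mathrm{GL}_d$ that vanishes on $\mathcal M(\mathcal G)$ and has one of the forms
$$M_{lj}\quad(l\notin\Gamma),\qquad(M^{-1})_{jl}\quad(l\notin\Gamma),\qquad\rho(a,b\mid U).$$
The first two kinds are called *simple*. Every constraint satisfies $\varphi(OM)=\pm\varphi(M)$ for $O\in\mathcal O$.

Let $E_{uv}$ denote a matrix unit, and put
$$\varphi_{uv}(M)=\tfrac{d}{dt}\varphi\big(M(I+tE_{uv})\big)\big|_{t=0}.$$
We say that $\varphi$ *involves* $(u,v)$ if $\varphi_{uv}$ is not identically zero on $\mathcal M(\mathcal G)$, or equivalently on $\mathcal B(\mathcal G)$. No pair $(u,u)$ is involved, since $\mathcal M(\mathcal G)$ is invariant under scaling columns.

For the two kinds of simple constraint, $\varphi_{uv}$ equals $M_{lu}\mathbf 1_{v=j}$ and $-(M^{-1})_{vl}\mathbf 1_{u=j}$ respectively. So a simple constraint involves at most $d-1$ pairs.

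For $\varphi=\rho(a,b\mid U)$, let $r_a=\alpha^\top z$ and $r_b=\beta^\top z$ be the residuals of $z_a$ and $z_b$ after regression on $z_U$. Then $\varphi=\alpha^\top\Sigma\beta$. The variations of $\alpha$ and $\beta$ are supported on $U$, where $\Sigma\alpha$ and $\Sigma\beta$ vanish. Therefore
$$-\varphi_{uv}=\alpha_u\operatorname{Cov}(z_v,r_b)+\beta_u\operatorname{Cov}(z_v,r_a).\tag{3}$$
In particular, every involved pair has $u\in U\cup\{a,b\}$ and $v\notin U$.

**Lemma 4.** Take any $m$ pairs involved in a constraint $\varphi$. For generic weights, the $K\times m$ matrix $(\varphi_{uv}(B_k))$ has rank $\min(K,m)$.

*Proof.* For $\Lambda=\mathrm{diag}(\lambda)$ with positive entries, $\varphi(M\Lambda)=\chi(\lambda)\varphi(M)$ for a Laurent monomial $\chi$. Hence
$$\varphi_{uv}(B\Lambda)=\chi(\lambda)\lambda_u\lambda_v^{-1}\varphi_{uv}(B).$$
These characters are distinct, so the $m$ functions are linearly independent on $\mathcal B(\mathcal G)$. A maximal minor is therefore a nonzero rational function of the weights, with rational coefficients. It does not vanish at generic weights. ∎

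## C Properties of reversible edges

*Proof of Proposition 1.* We first check that every move in Definition 3 preserves the set $\mathcal M(\mathcal G)H$.

- A permutation of $\Gamma$ lies in $\mathcal O$.
- The matrices $S$ of SNA moves form a group, and $BS$ is supported on $\mathcal G$ whenever $B$ is.
- If $u\to c$ is reversible, rows $u$ and $c$ of $B$ are both supported on $\overline{\mathrm{pa}}(c)$. A rotation of these rows, which lies in $\mathcal O$, makes entry $(c,u)$ zero. The result is supported on the reversed graph, and the same argument applies in the other direction.

Hence $BH=O(B)f(B)\hat H$, where $f:\mathcal B(\mathcal G)\to\mathcal B(\hat{\mathcal G})$ is a diffeomorphism and $O(B)\in\mathcal O$ is continuous. Since $\mathcal B(\mathcal G)$ is connected, the law of $\hat\epsilon=O(B)^\top\epsilon$ does not depend on $B$. So the weights $f(B_k)$ define a candidate, and they are generic for almost all true weights.

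Finally, $(H,\mathcal G)\sim_{\mathrm{sur}}(H,\mathcal G')$ would make the relabelling permutation equal to the matrix of an SNA move. That matrix is triangular in a topological order, so the permutation is the identity. This forces $\mathcal G'=\mathcal G$, a contradiction. ∎

In particular, all graphs in $[\mathcal G]$ have the same set $\mathcal M=\mathcal M(\mathcal G)$ and the same constraints.

**Lemma 5.** (a) The reversible edges of $\mathcal G$ form a forest directed away from its roots. There is a topological order in which each node and its descendants in the forest form an interval.

(b) Reversible edges leaving a fixed node $u$ can be reversed successively, with heads $c_1,\dots,c_t$, if and only if $u\to c_1\to\dots\to c_t$ is a path in the forest. Moving $c_1,\dots,c_t$ to just before $u$ then turns a topological order of $\mathcal G$ into one of the new graph.

*Proof.* (a) Covered edges $u\to c$ and $u'\to c$ give $\overline{\mathrm{pa}}(u)=\overline{\mathrm{pa}}(u')$, so $u=u'$ by acyclicity. This gives the forest. The parents of a node in $\mathcal G$ are its ancestors in the forest and the parents of its root. List the roots in a topological order, and replace each by a preorder traversal of its tree.

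(b) Put $c_0=u$. By induction, after $s$ reversals the set $\overline{\mathrm{pa}}(u)$ equals $\overline{\mathrm{pa}}_{\mathcal G}(c_s)$, and nodes outside $\{c_0,\dots,c_s\}$ have kept their parents. So $u\to c$ is now reversible exactly when $c_s\to c$ is reversible in $\mathcal G$. The new parents of $c_s$ are $\mathrm{pa}_{\mathcal G}(u)\cup\{c_1,\dots,c_{s-1}\}$, which gives the order. ∎

We call an order as in (a) a *forest order*. We call $(u,v)$ a *forest pair* if $v$ is a proper descendant of $u$ in the forest.

**Lemma 6.** Number the nodes in any topological order.

(a) If $v<u$ and $v\notin\mathrm{sur}(u)$, then $(u,v)$ is involved in a constraint $\rho(c,v\mid[c-1]\setminus v)$ with $c\ge u$.

(b) If $u<v$ and one of them is non-Gaussian, then $(u,v)$ is involved in a simple constraint.

(c) Suppose that $u<v$, $u\in\Gamma$, and no edge leaving $u$ is reversible. Then $(u,v)$ is involved in a simple constraint, in a constraint $\rho(u,p\mid[u-1]\setminus p)$, or in a constraint $\rho(c,p\mid[u]\setminus p)$ with $p<u<c$.

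*Proof.* Each partial covariance used below vanishes on $\mathcal M$ by the local Markov property.

(a) Choose $c\in\overline{\mathrm{ch}}(u)\setminus\mathrm{ch}(v)$. The residual $r_c$ is a multiple of $\epsilon_c$. So (3) equals $(B_{cu}/B_{cc})\operatorname{Var}(r_v)$, which is not identically zero.

(b) Use $M_{uv}$ if $u\notin\Gamma$, and $(M^{-1})_{uv}$ if $v\notin\Gamma$.

(c) If $v$ is not a descendant of $u$, use $\rho(u,v\mid[u-1])$, for which (3) equals $\operatorname{Var}(r_v)$.

Otherwise, let $c$ be the earliest proper descendant of $u$ that is $v$ or an ancestor of $v$. No parent of $c$ is a proper descendant of $u$, so $u\to c$ is an edge. Fix a directed path from $c$ to $v$. There are three cases.

*Case 1: there is $p\in\mathrm{pa}(c)\setminus\overline{\mathrm{pa}}(u)$.* Use $\rho(u,p\mid[u-1]\setminus p)$, for which (3) equals $\operatorname{Cov}(z_v,r_p)$. Put nonzero edge weights only on the path $p\to c\to\dots\to v$. This path avoids the conditioning set, so $r_p=z_p$ and the covariance is nonzero.

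*Case 2: $\mathrm{pa}(c)\subsetneq\overline{\mathrm{pa}}(u)$.* Choose $p\in\mathrm{pa}(u)\setminus\mathrm{pa}(c)$ and use $\rho(c,p\mid[u]\setminus p)$. Put nonzero edge weights only on $p\to u\to c\to\dots\to v$. Then $r_p=z_p-\kappa z_u$ with $\kappa\ne0$, and $\operatorname{Cov}(z_v,r_p)=0$. So (3) equals $-\kappa\operatorname{Cov}(z_v,r_c)\ne0$.

*Case 3: $u\to c$ is covered.* The edge is not reversible, so $c\notin\Gamma$. Use $(M^{-1})_{uc}$, whose derivative $-(M^{-1})_{vc}$ is not identically zero. ∎

Let $\mathcal A=\{S\in\mathrm{GL}_d:\mathcal MS=\mathcal M\}$. This is a closed group containing the invertible diagonal matrices. Let $\mathfrak a$ be its Lie algebra, and let $\mathfrak a^\times$ be the set of invertible matrices in $\mathfrak a$.

**Lemma 7.** (a) The space $\mathfrak a$ is spanned by matrix units and is closed under products.

(b) For $u\ne v$, the following are equivalent: (i) $E_{uv}\in\mathfrak a$; (ii) no constraint involves $(u,v)$; (iii) $v$ surrounds $u$ in some graph of $[\mathcal G]$.

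(c) If $E_{uv}\in\mathfrak a$ and $u$ precedes $v$ in a topological order, then $(u,v)$ is a forest pair.

(d) Every $S\in\mathfrak a^\times$ lies in $\mathcal A$ and satisfies $(SH,\mathcal G)\sim_{\mathrm{rev}}(H,\mathcal G)$ for all $H$.

*Proof.* (a) The space contains all diagonal matrices. It is invariant under conjugation by invertible ones, which act on the off-diagonal units by distinct characters. So it is spanned by matrix units. For $u\ne w$ we have $E_{uv}E_{vw}=[E_{uv},E_{vw}]$, which gives closure under products.

(b), (c) The implications (iii)⇒(i)⇒(ii) are immediate. Assume (ii). If $v$ precedes $u$, Lemma 6(a) gives (iii). Otherwise $u\in\Gamma$ by Lemma 6(b). Reverse edges leaving $u$ for as long as possible, updating the order as in Lemma 5(b). By Lemma 6(c), $v$ must now precede $u$. So $(u,v)$ is a forest pair, and Lemma 6(a) in the new graph gives (iii).

(d) By (a), the pattern of $\mathfrak a$ is a preorder. In a suitable order its matrices are therefore block triangular, with unrestricted diagonal blocks. Gaussian elimination writes $S$ as a product of diagonal matrices and matrices $I+tE_{uv}$ with $E_{uv}\in\mathfrak a$. By (b), each factor is an SNA move for some graph of $[\mathcal G]$. ∎

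**Lemma 8.** Suppose that $\mathcal M(\hat{\mathcal G})T\subseteq\mathcal M$ and that $T^{-1}E_{aa}T\in\mathfrak a$ for all $a$. After permuting the Gaussian labels of $(T,\hat{\mathcal G})$, we have $T\in\mathfrak a^\times$, and hence $\mathcal M(\hat{\mathcal G})\subseteq\mathcal M$.

*Proof.* Choose a permutation $\pi$ with $(T^{-1})_{i\pi(i)}\ne0$ for all $i$. Let $S=PT$ be the matrix whose row $i$ is $T_{\pi(i)}$. Entry $(i,j)$ of $T^{-1}E_{\pi(i)\pi(i)}T$ is $(T^{-1})_{i\pi(i)}S_{ij}$. Hence $S_{ij}\ne0$ implies $E_{ij}\in\mathfrak a$, and so $S\in\mathfrak a^\times$.

Since $I\in\mathcal M(\hat{\mathcal G})$, we have $T\in\mathcal M$ and thus $P^{-1}=TS^{-1}\in\mathcal M$. This matrix is orthogonal, so it lies in $\mathcal O$. Therefore $\pi$ moves only Gaussian nodes. ∎

The next lemma uses Theorem 4 of Chickering (2002): *if every d-separation of a DAG $\mathcal D_2$ holds in a DAG $\mathcal D_1$, then $\mathcal D_1$ can be transformed into $\mathcal D_2$, through DAGs, by covered edge reversals and edge additions.* It also uses the fact that every DAG has a faithful Gaussian distribution (Spirtes et al., 2000).

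**Lemma 9.** Suppose that $\mathcal M(\hat{\mathcal G})\subseteq\mathcal M$ and $\hat{\mathcal G}\notin[\mathcal G]$. Then some $\mathcal G'\in[\mathcal G]$ has an edge $j\to i$ such that, in any topological numbering of $\mathcal G'$, the function $\rho(i,j\mid[i-1]\setminus j)$ vanishes on $\mathcal M(\hat{\mathcal G})$ but not on $\mathcal M$.

*Proof.* For a DAG $\mathcal D$ on $[d]$, form $\mathcal D^*$ by giving each $l\notin\Gamma$ two new parents that have no other neighbours. The covered edges of $\mathcal D^*$ are exactly the reversible edges of $\mathcal D$.

A weight matrix for $\hat{\mathcal G}^*$ has the form $\left(\begin{smallmatrix}\Lambda&0\\C&\hat B\end{smallmatrix}\right)$, where the rows of $C$ indexed by $\Gamma$ are zero. Write $\hat B=OB$ with $O\in\mathcal O$ and $B\in\mathcal B(\mathcal G)$. Multiplying on the left by $I\oplus O^\top$ gives a matrix supported on $\mathcal G^*$. So every Gaussian distribution of $\hat{\mathcal G}^*$ is one of $\mathcal G^*$. Taking a faithful one, we may apply Chickering's theorem to pass from $\hat{\mathcal G}^*$ to $\mathcal G^*$.

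The sequence contains an addition, since $\hat{\mathcal G}\notin[\mathcal G]$. The last addition produces $(\mathcal G')^*$ for some $\mathcal G'\in[\mathcal G]$. The added edge $j\to i$ lies within $[d]$, because the auxiliary adjacencies are present from the start. No step shrinks the Gaussian model. So every Gaussian distribution of $\hat{\mathcal G}^*$ is Markov to $(\mathcal G')^*$ without this edge.

Take $C=0$, which makes the auxiliary variables independent of the rest. The stated partial covariance then vanishes at every $\hat B$. It does not vanish on $\mathcal M=\mathcal M(\mathcal G')$, since $j\to i$ is an edge of $\mathcal G'$. ∎

## D Omitted proofs from Section 4

### D.1 Proof of Theorem 1

We first prove uniqueness to first order.

**Lemma 10.** Let $B_1,\dots,B_{K_0}$ be generic, with $K_0\ge d+2\omega g-1$. Suppose that a matrix $X$ satisfies
$$\sum_{u,v}\varphi_{uv}(B_k)X_{uv}=0$$
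for every constraint $\varphi$ and every $k\le K_0$. Then $X\in\mathfrak a$.

*Proof.* Number the nodes in a forest order. Call a pair *cleared* once we have shown that $X_{uv}=0$. By Lemma 4, if a constraint involves at most $K_0$ uncleared pairs, then all the pairs it involves are cleared.

This applies to every simple constraint. By Lemma 6(b), all pairs $u<v$ with a non-Gaussian end are therefore cleared.

Call a constraint $\rho(a,b\mid U)$ *local at* $w$ if:

- $U$ contains $[w-1]$, except for at most one node $p$;
- apart from at most one exceptional node, the set $J=(U\cup\{a,b\})\setminus[w-1]$ consists of at most $\omega$ nodes $x$, each satisfying $\{w,\dots,x\}\subseteq\Gamma$.

**Claim.** Suppose that all non-forest pairs $(x,y)$ with $x<w\le y$ are cleared. Then a constraint local at $w$ involves at most $K_0$ uncleared pairs.

By (3), an involved pair $(x,y)$ has $x<w$ or $x\in J$, and it has $y=p$ or $y\ge w$. We count four types of uncleared pair.

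1. If $x,y<w$, then $y=p$. There are at most $w-1$ such pairs.
2. If $x<w\le y$, then $(x,y)$ is a forest pair. Subtrees are intervals, so $x$ is a proper ancestor of $w$ in the forest. There are at most $(\omega-1)(g-1)$ such pairs.
3. If $x\in J$ is not exceptional and $y\ge w$, then $y\in\Gamma$. For $y<x$ this follows from locality, and for $y>x$ from the pairs already cleared. Allowing also $y=p$ gives at most $\omega g$ pairs.
4. If $x$ is the exceptional node, there are at most $d-w+1$ choices of $y\ne x$.

The total is at most $d+\omega g+(\omega-1)(g-1)\le K_0$, which proves the claim.

*First*, we clear all non-forest pairs $u<v$, by induction on $u$. We may assume $u\in\Gamma$. Reverse edges leaving $u$ for as long as possible, with heads $c_1,\dots,c_t$. By Lemma 5 these nodes lie in the subtree of $u$, and $t+1\le\omega$. The predecessors of $u$ are now $P=[u-1]\cup\{c_1,\dots,c_t\}$, and $v$ still comes after $u$.

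By Lemma 6(c), the pair $(u,v)$ is involved in a simple constraint, in $\rho(u,p\mid P\setminus p)$, or in $\rho(c,p\mid(P\cup\{u\})\setminus p)$ with $p\in P$. The last two are local at $u$. The induction hypothesis allows us to apply the claim, which clears $(u,v)$. When the induction ends, the hypothesis of the claim holds for every $w$.

*Second*, let $v<u$ and $E_{uv}\notin\mathfrak a$. Then $v\notin\mathrm{sur}(u)$ by Lemma 7(b). The constraint in Lemma 6(a) is local at $c$, so $(u,v)$ is cleared.

*Third*, let $(u,v)$ be a forest pair with $E_{uv}\notin\mathfrak a$. Reverse along the forest path $u\to c_1\to\dots\to c_t=v$, as in Lemma 5(b). Now $v$ precedes $u$, and it does not surround $u$. Lemma 6(a) gives a constraint that involves $(u,v)$. In the original numbering it is
$$\rho\big(c,v\mid([c-1]\cup\{c_1,\dots,c_t\})\setminus v\big),\qquad c\ge u.$$
Whenever $c_s>c$, the interval from $c$ to $c_s$ lies in the subtree of $u$. So this constraint is local at $c$, and $(u,v)$ is cleared.

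We have cleared every pair with $E_{uv}\notin\mathfrak a$. ∎

We now prove the theorem. Change coordinates so that $H=I$, and write $T=\hat H$. Then $\hat B_kT\in\mathcal OB_k$ for all $k$.

**Step 1. Local uniqueness.** Let $\mathcal A^\circ$ be the identity component of $\mathcal A$, and put
$$Y=\{S\in\mathrm{GL}_d:\hat B_kS\in\mathcal M\text{ for all }k<K\}.$$
The set $T^{-1}Y$ contains $\mathcal A^\circ$, and all the functions $S\mapsto\varphi(B_kS)$ with $k<K$ vanish on it. By Lemma 10, their differentials at $I$ have common kernel $\mathfrak a$.

Choose $d^2-\dim\mathfrak a$ of these functions with independent differentials. Near $I$, their zero set is a manifold of dimension $\dim\mathfrak a$ that contains $\mathcal A^\circ$. So $T^{-1}Y$ and $\mathcal A^\circ$ agree near $I$. Since $Y\mathcal A^\circ=Y$, the closed connected set $T\mathcal A^\circ$ is open in $Y$. It is therefore a connected component of $Y$.

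**Step 2. The last environment.** Let $\mathbb F$ be the field generated by the entries of $\hat B_1,\dots,\hat B_{K-1}$. By Lemma 2, $Y$ is semialgebraic over $\mathbb F$. Each connected component of such a set contains a point algebraic over $\mathbb F$ (Basu et al., 2006, Chapter 5). Choose such a point $T_0\in T\mathcal A^\circ$.

We have $\hat B_KT\in\mathcal M$, and hence $\hat B_KT_0\in\mathcal M$. The free entries of $\hat B_K$ are algebraically independent over $\mathbb F(T_0)$. So the equations of Lemma 2 hold at $\hat BT_0$ for every $\hat B\in\mathcal B(\hat{\mathcal G})$. It follows that
$$\mathcal M(\hat{\mathcal G})T\subseteq\mathcal M.$$

For every positive diagonal $\Lambda$, this inclusion gives $\Lambda T\in Y$. By connectedness, $T^{-1}\Lambda T\in\mathcal A^\circ$. Differentiating shows that $T^{-1}E_{aa}T\in\mathfrak a$ for all $a$. By Lemma 8, we may assume that $T\in\mathfrak a^\times$ and $\mathcal M(\hat{\mathcal G})\subseteq\mathcal M$.

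**Step 3. The candidate has lost no edge.** Suppose that $\hat{\mathcal G}\notin[\mathcal G]$. Take $\mathcal G'$ and $j\to i$ from Lemma 9, and number the nodes in a forest order of $\mathcal G'$. Then $\psi=\rho(i,j\mid[i-1]\setminus j)$ vanishes at every $B_kT^{-1}$.

This equation depends on $T$ only through the pair $(V,W)$ in (2). That pair lies in the orbit of $(\mathbb R^{[i-1]},\mathbb R^{[i]\setminus j})$ under the group $\mathfrak a^\times$. The orbit is semialgebraic over $\mathbb Q$. Its dimension is the number of units $E_{uv}\in\mathfrak a$ that fail to preserve one of these two row spaces.

Such a unit has $v=j$, or it has $u\le i\le v$ and $u<v$. In the second case $(u,v)$ is a forest pair of $\mathcal G'$ by Lemma 7(c), so $u$ is $i$ or an ancestor of $i$ in the forest. The dimension is thus at most $d-1+\omega(g-1)<K$.

By Lemma 3, $\psi$ vanishes on all of $\mathcal MT^{-1}=\mathcal M$. This contradicts Lemma 9. Hence $\hat{\mathcal G}\in[\mathcal G]$, and Lemma 7(d) gives $(T,\hat{\mathcal G})\sim_{\mathrm{rev}}(I,\mathcal G)$. ∎

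### D.2 Proof of Corollary 2

Call a node $c$ *bad* if $[c-1]$ contains a clique of size $m=\lfloor\sqrt c\rfloor+1$, or if $\mathrm{pa}(c)$ differs in at most $2\sqrt c$ nodes from $\overline{\mathrm{pa}}(u)$ for some $u<c$. The set $\mathrm{pa}(c)$ is independent of the graph on $[c-1]$, so
$$\Pr(c\text{ is bad})\le c^mp^{m(m-1)/2}+c^{1+2\sqrt c}\max(p,1-p)^{c-1}.$$
This is summable in $c$. Choose $L=L(p,\delta)\ge1$ so that, with probability at least $1-\delta$, no node $c>L$ is bad. We work on this event.

Reversals preserve the skeleton and the v-structures. So in any $\mathcal G'\in[\mathcal G]$, the parents that a node has gained form a clique, as do those that it has lost.

Suppose that $\mathcal G'$ differs from $\mathcal G$ only inside $[L]$ and has a covered edge $u\to c$ that is not inside $[L]$. Then $u<c$, $c>L$, and $\mathrm{pa}_{\mathcal G}(c)=\overline{\mathrm{pa}}_{\mathcal G'}(u)$. This set differs from $\overline{\mathrm{pa}}_{\mathcal G}(u)$ by two cliques in $[c-1]$. So $c$ is bad, a contradiction.

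By induction, all reversible edges of all graphs in $[\mathcal G]$ lie inside $[L]$. Thus $\omega\le L$, and $C=2L+1$ works. ∎

### D.3 Proof of Theorem 2

First let $d=g$. Split $[g]$ into $r$ consecutive blocks of size $\omega+1$. Obtain $\mathcal G$ from the complete DAG by deleting the edge between the last two nodes of each block.

No edge between blocks is ever reversed. Otherwise, let $u\to c$ be the first one. Since it is covered at that moment, all other nodes in the block of $u$ are parents of $u$. The two non-adjacent nodes of that block then form a v-structure at $u$. But $\mathcal G$ has no v-structure inside a block.

The nodes on a path of covered edges form a clique, so the reversal depth is at most $\omega$. The first $\omega$ nodes of a block attain this value. By Lemma 7(b), $\mathfrak a$ is block lower triangular, and so
$$\dim\mathcal A\le g(g+\omega+1)/2.$$

Consider the map
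$$\Phi(B_1,\dots,B_K,H)=(H^\top B_k^\top B_kH)_{k\le K},$$
whose value determines the data. With $N=g(g+1)/2$, its domain has dimension $K(N-r)+g^2$ and its target has dimension $KN$. Work in a small open set where its rank is constant. There the fibres are manifolds of dimension at least $g^2-Kr$. The assumed bound on $K$ makes this larger than $\dim\mathcal A$.

Given a null set of weights, Fubini's theorem provides a fibre on which almost every point avoids it. Fix such a point, with unmixing matrix $H_0$. On a fibre the weights are smooth functions of $H$, so projection to $H$ is an embedding. An equivalent model has $\mathcal MH=\mathcal MH_0$, which means $H\in\mathcal AH_0$. These points form a null subset of the fibre. So some other point avoids the given null set and is inequivalent.

For $d>g$, add isolated non-Gaussian nodes and replace $H$ by $H\oplus I$. Choose the weights of the new nodes so that the corresponding slice of the null set is null. The two sets $\mathcal MH$ and $\mathcal MH_0$ remain different.

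It remains to prove the rate. The upper bound is Theorem 1. Theorem 4 with one Gaussian node gives the lower bound $d$, which suffices for $g\le3$. For $g\ge4$, apply the construction with $r=\lfloor g/m\rfloor\ge2$ blocks of size $m=\min(\omega+1,\lfloor g/2\rfloor)$. Since $m\ge\omega/3$ and $r-1\ge g/(3m)$, it gives the lower bound $m^2(r-1)/2\ge\omega g/18$. ∎

## E Omitted proofs from Section 5

### E.1 Proof of Theorem 3

Take $H=I$, and write $T=\hat H$ and $\gamma=|\Gamma|$. Renumber both models simultaneously so that $1,\dots,d$ is a topological order of $\hat{\mathcal G}$. Each $B_kT^{-1}$ satisfies the conditions of Lemma 2 for $\hat{\mathcal G}$. We show that $BT^{-1}$ satisfies them for every $B\in\mathcal B(\mathcal G)$.

**Step 1. Non-Gaussian nodes.** Each equation in conditions 1 and 2 depends on $T$ only through the line spanned by one column of $T^{-1}$ or one row of $T$. Lines form a family of dimension $d-1<K$. By Lemma 3, these equations hold for all $B$.

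Put $V_i=\mathrm{span}\langle T_1,\dots,T_i\rangle$ and take $B=I$. For $l\notin\Gamma$, condition 1 gives $e_l^\top\in V_l$. Condition 2 shows that coordinate $l$ vanishes on $V_{l-1}$. Hence, for every $i$,
$$V_i=\mathbb R^{[i]\setminus\Gamma}\oplus V_i',\qquad V_i'\subseteq\mathbb R^\Gamma.$$

**Step 2. Gaussian nodes.** Let $i$ be the $r$-th Gaussian node. By (2), an equation of condition 3 depends only on $V_{i-1}$ and on a hyperplane $W$ of $V_i$. We count the parameters:

- $(r-1)(\gamma-r+1)$ for $V_{i-1}'\subseteq\mathbb R^\Gamma$;
- $\gamma-r$ for its extension $V_i'$;
- $i-1$ for $W$.

There are $\gamma-r$ Gaussian nodes after $i$, so $i\le d-(\gamma-r)$. The total is therefore at most
$$(r-1)(\gamma-r+1)+d-1\le\lfloor g^2/4\rfloor+d-1<K.$$
Lemma 3 applies again, and we obtain $\mathcal M\subseteq\mathcal M(\hat{\mathcal G})T$.

**Step 3. Comparing the graphs.** Send $B\in\mathcal B(\mathcal G)$ to the triangular factor of $BT^{-1}$. This is a continuous injection into $\mathcal B(\hat{\mathcal G})$, with closed image $\{\hat B:\hat BT\in\mathcal M\}$. By invariance of domain, $\hat{\mathcal G}$ has at least as many edges as $\mathcal G$.

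If the numbers are equal, the image is also open. Since $\mathcal B(\hat{\mathcal G})$ is connected, we get $\mathcal M=\mathcal M(\hat{\mathcal G})T$. Then $T^{-1}\Lambda T\in\mathcal A$ for every invertible diagonal $\Lambda$. By Lemma 8, we may assume that $T\in\mathfrak a^\times$, so that $\mathcal M(\hat{\mathcal G})=\mathcal M$. Lemma 9 gives $\hat{\mathcal G}\in[\mathcal G]$, and Lemma 7(d) gives the equivalence.

If the candidate has generic weights, exchanging the roles of the two models shows that the numbers of edges are equal. ∎

### E.2 Proof of Theorem 4

Put $q=\lfloor g/2\rfloor$, so that $b=d-g+q+1\ge2$. Inside $\mathcal B(\mathcal G^+)$, the hyperplane $\mathcal B(\mathcal G^-)$ is the zero set of
$$\varphi=\rho(b,1\mid\{2,\dots,b-1\}).$$
Write $r_b=\alpha^\top z$ and $r_1=\beta^\top z$. By (3), as a constraint for $\mathcal G^-$, the function $\varphi$ involves the following pairs.

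1. The pairs $(u,1)$ with $2\le u\le b$. Here (3) equals $(B_{bu}/B_{bb})\operatorname{Var}(r_1)$.
2. The pairs $(b,v)$ with $v>b$. Here (3) equals $\operatorname{Cov}(z_v,r_1)$, which is nonzero when only the edge $1\to v$ has nonzero weight.
3. The pairs $(u,v)$ with $u\in\Gamma$ and $u<b\le v$. Put nonzero edge weights only on $1\to u$ (if $u\ne1$) and $b\to v$ (if $v\ne b$). Then $\alpha_u=0$, $\beta_u\ne0$ and $\operatorname{Cov}(z_v,r_b)\ne0$.

The number of these pairs is
$$D=(d-g+q)+(g-q-1)+q(g-q)=d-1+\lfloor g^2/4\rfloor.$$
Let $\mathfrak X$ be the span of the corresponding matrix units.

The set $\mathcal M(\mathcal G^+)$ is the group of invertible matrices whose row $l$ is supported on $[l]$ for each $l\le d-g$. It contains $I+X$ for all small $X\in\mathfrak X$. Hence, for $B\in\mathcal B(\mathcal G^-)$,
$$B(I+X)=O\cdot(B\star X),\qquad O\in\mathcal O,\quad B\star X\in\mathcal B(\mathcal G^+).\tag{4}$$
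By continuity $O$ fixes the non-Gaussian coordinates, so $O^\top\epsilon\overset d=\epsilon$.

Let $K\le D$, and let the weights $B_k$ on $\mathcal G^-$ be generic. By Lemma 4, the $K$ functions
$$X\longmapsto\varphi(B_k\star X)=\varphi\big(B_k(I+X)\big)\tag{5}$$
on $\mathfrak X$ have independent differentials at $0$.

(a) Define $\Psi(B_1,\dots,B_K,X)=(B_k\star X)_{k\le K}$. At $X=0$, varying the $B_k$ gives all directions tangent to $\mathcal B(\mathcal G^-)^K$. By (5), varying $X$ gives the $K$ transverse directions. So $\Psi$ is a submersion into $\mathcal B(\mathcal G^+)^K$ on a neighbourhood of this point, and the image of that neighbourhood is open.

By (4), the model $(I+X,\mathcal G^-)$ with weights $B_k$ and the model $(I,\mathcal G^+)$ with weights $B_k\star X$ generate the same data. Preimages of null sets under a submersion are null. So both sets of weights can be chosen outside any prescribed null sets. The graphs have different numbers of edges, so the models are inequivalent.

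(b) Let $K<D$, and take the ground truth $(I,\mathcal G^-)$ with weights $B_k$. The common zero set of the functions (5) near $0$ is a manifold of dimension $D-K>0$. For $X$ in this set, $B_k\star X\in\mathcal B(\mathcal G^-)$ for all $k$. By (4), $((I+X)^{-1},\mathcal G^-)$ is a candidate.

If this candidate is equivalent to the ground truth, then $I+X$ lies in the group $\mathcal A$ of $\mathcal G^-$. For small $X$ this gives $I+X\in\exp\mathfrak a\subseteq\mathfrak a$, by Lemma 7(a). But $\mathfrak a\cap\mathfrak X=\{0\}$ by Lemma 7(b), so $X=0$. ∎
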